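\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\qv}{\operatorname{var}_2}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{On the Exact Sample Complexity of\\Class-wise Temperature Scaling}
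\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Class-wise temperature scaling (CTS) calibrates a $K$-class model by fitting one temperature per predicted class. Zhao, Chen and Oymak bounded its excess risk for bounded $L_c$-Lipschitz losses. Their bound grows with the size of the logits and the range of the temperatures, and it is infinite when the temperatures are unconstrained. We determine the minimax excess risk of this problem up to universal constants, in all of its parameters and for every vector of class frequencies. Empirical risk minimization attains the rate, and no other calibration method improves on it. With $n$ validation samples and constant failure probability, the rate is always $O(\sqrt{K\log(1+L_c^2)/n})$, whatever the logits and the temperature range. The reason is geometric: the path that the softmax follows as the temperature varies has quadratic variation at most one in every dimension. We also obtain the minimax rate for the worst class, distribution-free guarantees for the binned calibration error, and the sample complexity of CTS under the negative log-likelihood.
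\end{abstract}

\section{Introduction}

A classifier whose probabilities drive decisions is usually calibrated on held-out data before it is deployed. Temperature scaling \cite{guo} does this by multiplying the logits by one fitted scalar. When the classes differ in label noise or training size, they need different corrections. Zhao, Chen and Oymak \cite{zco} documented this effect and proposed class-wise temperature scaling (CTS). It fits a scalar $\alpha_k$ for each predicted class, within distance $\Gamma$ of a shared value $\alpha_0\in[\alpha_-,\alpha_+]$.

Validation data are scarce, so the cost of the additional scalars matters. Suppose that the logits have norm at most $L_f$ and that the loss is bounded and $L_c$-Lipschitz. Theorem 4.1 of \cite{zco} assumes $\alpha_+-\alpha_-\ge2\Gamma$ and bounds the excess risk, with probability $1-\delta$, by a constant times
\begin{equation}\label{old}
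\sqrt{\frac{\log\frac{\alpha_+-\alpha_-}{2\Gamma}+K\log(8\Gamma\sqrt nL_fL_c)+\log\frac2\delta}{n}}
\qquad\text{when }\ \Gamma>\frac1{8\sqrt nL_fL_c}.
\end{equation}
For smaller $\Gamma$ it gives a bound that is free of $K$ and logarithmic in $n$, $L_f$, $L_c$ and the range. No lower bound accompanies the theorem. It also does not cover the experiments of \cite{zco}, which take $\Gamma=\alpha_+=\infty$. Routine chaining would remove the $\sqrt n$ inside the logarithm, but the result would still diverge with $\Gamma L_f$.

Our aims are to find the true dependence on each parameter, to prove that it cannot be improved, and to treat the losses that are used in practice. The contributions are the following.

\medskip
\noindent$\bullet$ {\bf The geometry of temperature scaling.} The squared distance between two tempered predictions is at most the difference of their confidences (Lemma \ref{lem conf}). Hence the temperature path has bounded quadratic variation, although its length is unbounded in $K$. We show that this variation controls the generalization of CTS (Theorem \ref{thm var}).

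\medskip
\noindent$\bullet$ {\bf The minimax rate of CTS.} Our main result, Theorem \ref{thm main}, gives upper and lower bounds that match up to a universal constant in $n$, $K$, $\delta$, $\Gamma$, $\alpha_-$, $\alpha_+$, $L_f$, $L_c$ and the class frequencies. Corollary \ref{cor worst} does the same for the worst class.

\medskip
\noindent$\bullet$ {\bf Standard calibration metrics.} The rate $\sqrt{K/n}$ is unavoidable for CTS even under the Brier score. The binned calibration error converges uniformly over all temperatures. Under the negative log-likelihood, the sample complexity changes form at accuracy $1/K$, and below that accuracy it is proportional to $K^{3/2}$.

\subsection{Related Works}

Temperature scaling is a special case of Platt scaling \cite{platt} and was popularized in \cite{guo}. The closest work to ours is \cite{zco}, from which we take the algorithm and the assumptions. We know of no later improvement of \eqref{old} and of no earlier lower bound for CTS. Finite-sample guarantees for scaling followed by binning appear in \cite{kumar}. Information-theoretic and PAC-Bayes bounds for the binned calibration error appear in \cite{ff1,ff2}. They depend on an information term for the fitted model, and like ours they pay a term linear in the number of bins. Duan and Wang \cite{dw} give minimax estimation rates for tasks whose parameters lie near a common center. Their analysis uses curvature of the risk, which is not available here.

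It is known that confidence is monotone in the temperature; see \cite{dt,ml}, where this follows from a majorization property. Lemma \ref{lem conf} is a quantitative form of this fact. Balcan et al.\ \cite{balcan} prove that a one-parameter family has pseudo-dimension $O(\log B)$ if each sample's loss crosses each level at most $B$ times. Theorem \ref{thm var} is in the same spirit. It applies to losses that cross a level infinitely often, as Lipschitz losses may, and it measures the effect of $\Gamma$. For binary logistic regression in one dimension, Hazan, Koren and Levy \cite{hkl} discovered the rate $n^{-2/3}$. Our lower bound for the negative log-likelihood adapts their construction to many classes.

We also use several standard tools: chaining \cite{vw}, reparametrizing a path by its variation \cite{fv}, and the methods of Assouad and Fano \cite{tsy}. Our lower bound stores signs in the digits of a scalar, as in the classical proof that sinusoids have infinite VC dimension.

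\section{Problem Setup}

Let $(X,Y)\sim\Dc$ with $Y\in\{1,\dots,K\}$ and $K\ge2$. A fixed model produces logits $Z=f^{\mathrm{lgt}}(X)\in\R^K$ and the prediction $\hat Y=\arg\max_kZ_k$, with a fixed rule for ties. Let $\pi_k=\Pro(\hat Y=k)$, and let $\Dc_k$ be the law of $(X,Y)$ given $\hat Y=k$. The validation set $\Sc$ consists of $n$ independent draws from $\Dc$. Its part with $\hat Y=k$ is $\Sc_k$, of size $n_k$.

\medskip
\noindent{\bf CTS:} Write $p_z(a)=\operatorname{softmax}(az)$. Fix $0\le\alpha_-\le\alpha_+<\infty$ and $0\le\Gamma<\infty$, and set
\[
\Delta=\alpha_+-\alpha_-,\qquad A=\alpha_++\Gamma,\qquad I=[\alpha_--\Gamma,A],\qquad W_a=[a-\Gamma,a+\Gamma].
\]
The constraint set is $\Ac=\bigcup_{a\in[\alpha_-,\alpha_+]}W_a^K$. By \emph{unconstrained CTS} we mean the choice $\Ac=[0,\infty)^K$, with no bound on the logits. For a loss $\ell$, the risk is
\[
\Lc(\bal,\Dc)=\E\,\ell\big(Y,p_Z(\alpha_{\hat Y})\big),
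\]
and $\Lc(\bal,\Sc)$ is its empirical version. CTS returns a minimizer $\bal^\star$ of $\Lc(\cdot,\Sc)$ over $\Ac$. If the infimum is not attained, one takes an $\eta$-minimizer and adds $\eta$ to our upper bounds. The excess risk of a predictor $F$ is
\[
\Ec(F)=\E\,\ell(Y,F(X))-\inf_{\bal\in\Ac}\Lc(\bal,\Dc),
\]
and we write $\Ec(\bal)$ for that of the CTS predictor with parameter $\bal$. A \emph{calibration rule} is any map, possibly randomized, from validation sets to predictors. It need not use temperatures.

\begin{definition}
A loss is admissible if it takes values in $[0,1]$ and is $L_c$-Lipschitz in the probability vector for the $\ell_2$ norm. A distribution is admissible if $\|Z\|_2\le L_f$. Here $0<L_c,L_f<\infty$.
\end{definition}

In the lower bounds we take $X=Z$. The letters $C,c$ denote positive universal constants, $x\wedge y=\min(x,y)$, and $e_k$ is the $k$th basis vector. All functions are jointly Borel, so the suprema below are universally measurable.

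\medskip
\noindent{\bf Rates:} Our bounds are stated in terms of
\begin{align}
\rho(V,\nu,x)&=(1\wedge V)\bigg(1\wedge\sqrt{\frac{\log(\e+V)+x}{\nu}}\bigg),\nonumber\\
\Rc(V_0,V_1)&=\rho\big(V_0,n,\log\tfrac1\delta\big)+\sum_{k:\pi_k>0}\pi_k\,\rho(V_1,n\pi_k,0).\label{rate}
\end{align}
The first term of $\Rc$ will be the cost of the shared temperature, and the sum will be the cost of the class-wise corrections. The effective number of classes is $K_\pi=(\sum_k\sqrt{\pi_k})^2\le K$.

\section{Theoretical Insights into the Temperature Path}

The quadratic variation of a scalar or vector function $g$ on an interval $J$ is
\[
\qv(g;J)=\sup_{a_0<\dots<a_r\text{ in }J}\Big(\sum_{j=1}^r\|g(a_j)-g(a_{j-1})\|_2^2\Big)^{1/2}.
\]
It is a seminorm, and it is at most the length of the path. We first bound it for $p_z$ and then relate it to generalization. All proofs are in the appendix.

\subsection{The Role of the Temperature Range}

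\begin{lemma}\label{lem conf}
For every $z\in\R^K$ and $0\le a\le b$,
\[
\|p_z(b)-p_z(a)\|_2^2\le\max_jp_z(b)_j-\max_jp_z(a)_j.
\]
Consequently $\qv(p_z;[0,\infty))^2\le1-1/K$ and $\qv(p_z;\R)\le2$.
\end{lemma}

No such bound holds for the length. If the gaps between the logits lie on very different scales, the path passes arbitrarily close to the uniform distribution on the top $j$ labels, for each $j=K,\dots,1$ in turn. Successive points are at distance $(j(j-1))^{-1/2}$. These distances sum to order $\log K$, whereas their squares sum to exactly $1-1/K$.

On a short interval, or with small logits, the variation is smaller. Define
\begin{equation}\label{udef}
m=1\wedge\frac{\e^{AL_f}}{K},\qquad s=L_f\wedge\frac{\log K}{\alpha_-},\qquad u(t)=L_c\,m\,(1\wedge ts),
\end{equation}
with $s=L_f$ when $\alpha_-=0$. Up to constants, $m$ is the largest attainable confidence and $ms$ is the largest speed of the path on $[\alpha_-,A]$.

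\begin{lemma}\label{lem local}
Let $\|z\|_2\le L_f$ and $t\ge\Gamma$. Every interval $J\subseteq I$ of length at most $2t$ satisfies $\qv(p_z;J)\le Cm(1\wedge ts)$.
\end{lemma}

\subsection{The Role of Variation in Generalization}

The next theorem needs neither continuity nor the softmax structure.

\begin{theorem}\label{thm var}
Let $g(a;X,Y)\in[0,1]$, and let $\Lc(\bal,\cdot)$ be the mean of $g(\alpha_{\hat Y};X,Y)$. Suppose that, for every $(X,Y)$, we have $\qv(g;I)\le V_0$ and $\qv(g;W_a)\le V_1$ for all $a\in[\alpha_-,\alpha_+]$. Then, with probability at least $1-\delta$,
\[
\Phi:=\sup_{\bal,\bal'\in\Ac}\big\{[\Lc(\bal,\Dc)-\Lc(\bal',\Dc)]-[\Lc(\bal,\Sc)-\Lc(\bal',\Sc)]\big\}\le C\,\Rc(V_0,V_1).
\]
The same holds for $\Ac=[0,\infty)^K$ if $\qv(g;[0,\infty))\le V_0=V_1$.
\end{theorem}

The proof applies chaining twice. It first maximizes over each class-wise temperature with the shared temperature fixed. It then treats the sum of these maxima as a process indexed by the shared temperature.

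\section{Optimal Guarantees for Heterogeneous Calibration}

\subsection{The Minimax Rate of CTS}

\begin{theorem}\label{thm main}
Fix $n,K,\Gamma,\alpha_-,\alpha_+,L_f,L_c$ and class frequencies $\pi$. With \eqref{rate} and \eqref{udef}, let
\[
\Rc^\star=\Rc\big(u(\Delta+\Gamma),\,u(\Gamma)\big).
\]
\begin{enumerate}
\item[(i)] Let $0<\delta<1$. For every admissible loss and every admissible distribution with frequencies $\pi$, we have $\Ec(\bal^\star)\le C\Rc^\star$ with probability at least $1-\delta$.
\item[(ii)] Let $0<\delta\le1/4$. There is an admissible loss with the following property. For every calibration rule $\hat F$, some admissible distribution with frequencies $\pi$ has $\Ec(\hat F)\ge c\Rc^\star$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

To read the rate, put $u_0=u(\Delta+\Gamma)$ and $u_1=u(\Gamma)$. For balanced classes and $n\ge K\log(\e+L_c)+\log(1/\delta)$,
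\[
\Rc^\star\asymp\sqrt{\frac{\log(1+u_0^2)+K\log(1+u_1^2)+(1\wedge u_0^2)\log(1/\delta)}{n}}.
\]
For all $n$ and $\pi$, the right side with $K_\pi$ in place of $K$ is an upper bound. There is no $\log n$ factor and no condition relating $\Delta$ to $\Gamma$.

The theorem also identifies when the number of classes matters. The class-wise term is at most $Cu_1(1\wedge\sqrt{K/n})$. It is therefore $O(n^{-1/2})$ whenever $\Gamma L_fL_c\le(K\wedge n)^{-1/2}$, while the $K$-free regime of \cite{zco} shrinks to nothing as $n$ grows. When $u_1$ is bounded away from zero and the classes are balanced, the sample size must grow linearly in $K$, as was suggested informally in \cite{zco}. A condition of this kind is needed: if $AL_f$ and $L_c$ stay fixed, then $u_0,u_1=O(1/K)$ and the rate tends to zero as $K$ grows.

Since $u\le L_c$, large logits and wide ranges eventually cost nothing more.

\begin{corollary}\label{cor free}
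For unconstrained CTS and arbitrary distributions, both parts of Theorem \ref{thm main} hold with $\Rc^\star=\Rc(L_c,L_c)$. In particular, with probability at least $1-\delta$,
\[
\Ec(\bal^\star)\le C\sqrt{\frac{K_\pi\log(1+L_c^2)+\log(1/\delta)}{n}}.
\]
\end{corollary}

Next suppose that each $\alpha_k^\star$ is fitted separately over $[\alpha_-,\alpha_+]$, as in Corollary 4.2 of \cite{zco}. Let $\Ec_k$ denote the excess risk on $\Dc_k$ over the best temperature in this interval.

\begin{corollary}\label{cor worst}
Let $0<p_{\min}\le1/K$, and consider admissible distributions with all $\pi_k\ge p_{\min}$. Evaluate $u$ with $\Gamma=0$, and set $\Rc_{\max}=\rho(u(\Delta),np_{\min},\log(K/\delta))$. For every admissible loss, $\max_k\Ec_k(\alpha_k^\star)\le C\Rc_{\max}$ with probability at least $1-\delta$. Conversely, if $\delta\le1/4$, there is an admissible loss for which every calibration rule has, on some such distribution, $\max_k\Ec_k\ge c\Rc_{\max}$ with probability greater than $\delta$.
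\end{corollary}

\subsection{Standard Calibration Metrics}

\noindent{\bf Brier score:} The loss in Theorem \ref{thm main}(ii) is built for the purpose. For rules that return temperatures, the dependence on $n$ and $\pi$ in Corollary \ref{cor free} is already forced by the Brier score $\frac12\|p-e_y\|_2^2$, which is admissible with $L_c=\sqrt2$.

\begin{proposition}\label{prop brier}
Consider unconstrained CTS with the Brier score. For every $n$, $\pi$ and rule $\hat{\bal}$ with values in $[0,\infty)^K$, some distribution with frequencies $\pi$ and $\|Z\|_2\le1$ has $\Ec(\hat{\bal})\ge c\sum_k(\pi_k\wedge\sqrt{\pi_k/n})$ with probability greater than $1/4$.
\end{proposition}

\noindent{\bf Expected calibration error (ECE):} Partition $[0,1]$ into intervals $B_1,\dots,B_M$. With the confidence $\hat P=p_Z(\alpha_{\hat Y})_{\hat Y}$, the binned ECE is
\[
\ECE(\bal,\Dc)=\sum_{j=1}^M\Big|\E\big[(\one\{Y=\hat Y\}-\hat P)\one\{\hat P\in B_j\}\big]\Big|.
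\]
We give an empty sample ECE zero. The Max-ECE of \cite{zco} is $\max_k\ECE(\bal,\Dc_k)$. Neither quantity is an average of a Lipschitz per-sample loss, so the hypotheses behind \eqref{old} do not hold for them. Theorem \ref{thm var} still applies.

\begin{corollary}\label{cor ece}
For any distribution, each of the following holds with probability at least $1-\delta$, simultaneously for all $\bal\in[0,\infty)^K$. In the second, $p_{\min}=\min_k\pi_k$ is assumed positive.
\begin{align*}
|\ECE(\bal,\Dc)-\ECE(\bal,\Sc)|&\le C\sqrt{\frac{M+K_\pi\log(\e+M)+\log(1/\delta)}{n}},\\
\max_k|\ECE(\bal,\Dc_k)-\ECE(\bal,\Sc_k)|&\le C\sqrt{\frac{M+\log(K/\delta)}{np_{\min}}}.
\end{align*}
\end{corollary}

Thus a minimizer of the empirical ECE or Max-ECE is within twice the corresponding bound of the best CTS predictor. We do not claim that these two bounds are optimal in $M$.

\medskip
\noindent{\bf Negative log-likelihood (NLL):} The loss $-\log p_y$ is unbounded, so it is not admissible. It is convex in the temperature, and this leads to a different answer.

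\begin{theorem}\label{thm nll}
Consider the NLL with $\Ac=[0,\alpha_+]^K$ and admissible distributions. Let $R=\alpha_+L_f>0$ and $0<\eps\le1$, and define
\[
n(\eps)=\frac{KR\log(1+\sqrt{K\eps})}{\eps^2}.
\]
\begin{enumerate}
\item[(i)] If $n\ge Cn(\eps)$, then $\E\,\Ec(\bal^\star)\le\eps$ for every distribution.
\item[(ii)] Suppose $\eps\le1/5000$ and $R\ge6\log(K/\eps)$. If $n\le cn(\eps)$, then every rule $\hat{\bal}$ with values in $\Ac$ has $\E\,\Ec(\hat{\bal})>\eps$ for some distribution.
\end{enumerate}
\end{theorem}

For $\eps\le1/K$ we have $n(\eps)\asymp R(K/\eps)^{3/2}$, and the exponent of $\eps$ is the one found in \cite{hkl} for two labels. What the theorem adds is the dependence on $K$, together with the change to order $\eps^{-2}$, up to a logarithm, for $\eps\ge1/K$.

\section{Conclusions}

The statistical cost of CTS is determined by the quadratic variation of the temperature path, which is bounded by one. This yields the minimax excess risk for bounded Lipschitz losses, on average and for the worst class, and it justifies fitting class-wise temperatures without constraints under such losses. Two questions remain open: the optimal dependence on the number of bins for the ECE, and the sharp rate for the NLL under an intermediate regularization $\Gamma$.

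\appendix
\section{Proofs of Main Theorems}

\subsection{Proof of Lemma \ref{lem conf}}

Assume that $z_1$ is the largest logit, and put $p=p_z(a)$ and $q=p_z(b)$. The first coordinate is the largest in both vectors. The ratio $q_j/p_j$ is proportional to $\e^{(b-a)z_j}$, so it is also largest at $j=1$. Hence $\theta=1-p_1/q_1\ge0$, and $q_j-p_j\le\theta q_j$ for all $j$. It follows that
\[
\sum_j(p_j-q_j)_+=\sum_j(q_j-p_j)_+\le\theta,\qquad(q_j-p_j)_+\le\theta q_1,\qquad(p_j-q_j)_+\le p_1.
\]
Therefore $\|q-p\|_2^2\le\theta(\theta q_1+p_1)=\theta q_1=q_1-p_1$. Along a partition of $[0,\infty)$ the right sides telescope to at most $1-1/K$. For the whole line, write $p_z(a)=p_z(a_+)+p_{-z}((-a)_+)-p_z(0)$ and use the triangle inequality for $\qv$. \qed

\subsection{Proof of Lemma \ref{lem local}}

Write $p=p_z(a)$. Its derivative is $p'=(\operatorname{diag}p-pp^\top)z$. The matrix lies between $0$ and $\operatorname{diag}p$, so
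\begin{equation}\label{speed1}
\|p'\|_2\le L_f\max_jp_j.
\end{equation}
Let $\bar z=\sum_jp_jz_j$. For $a>0$, bounding the entropy by $\log K$ gives
\begin{equation}\label{speed2}
\|p'\|_2\le\sum_jp_j|z_j-\bar z|\le2(\max_iz_i-\bar z)=\frac2a\sum_jp_j\log\frac{\max_ip_i}{p_j}\le\frac{2\log K}{a}.
\end{equation}

\noindent{\bf The case $m=1$:} Lemma \ref{lem conf} and \eqref{speed1} give $\qv(p_z;J)\le2(1\wedge tL_f)$. If $\alpha_-\le2t$, this suffices, because then $1\wedge ts\ge c(1\wedge tL_f)$. Otherwise every $a\in J$ satisfies $a\ge\alpha_--\Gamma\ge\alpha_-/2$, and \eqref{speed2} gives the further bound $8t\log K/\alpha_-$.

\medskip
\noindent{\bf The case $m<1$:} Now $AL_f<\log K$, so $s=L_f$. For $|a|\le A$, Jensen's inequality gives
\[
\sum_j\e^{az_j}\ge K\e^{-|a|L_f/\sqrt K}\ge K/\e.
\]
Thus \eqref{speed1} yields $\|p'\|_2\le\e L_f\e^{|a|L_f}/K$. Integrating over $J\subseteq[-A,A]$ bounds the length by $2\e m(1\wedge tL_f)$. \qed

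\subsection{Proof of Theorem \ref{thm var}}

Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm, and let $\osc(U;J)=\sup_{a,b\in J}|U(a)-U(b)|$. We use two published facts. First, independent variables satisfy $\|\sum_j(\xi_j-\E\xi_j)\|_{\psi_2}^2\le C\sum_j\|\xi_j\|_{\psi_2}^2$ \cite[Proposition 2.6.1 and Lemma 2.6.8]{ver}. Second, if a separable process satisfies $\|U(a)-U(b)\|_{\psi_2}\le\mathsf d(a,b)$ for a semimetric $\mathsf d$ with packing numbers $\mathsf N(x)$, then
\[
\|\osc(U;J)\|_{\psi_2}\le C\int_0^{\operatorname{diam}(J,\mathsf d)}\sqrt{\log(1+\mathsf N(x))}\,dx
\]
\cite[Corollary 2.2.5]{vw}. Our processes live on a finite probability space. Their suprema are thus limits of suprema over finite index sets, and separability needs no attention.

Suppose that $\tau$ takes values in an interval of length $V^2$, that $0<D\le V$, and that $\|U(a)-U(b)\|_{\psi_2}^2\le C(D^2\wedge|\tau(a)-\tau(b)|)$. The semimetric $D\wedge|\tau(a)-\tau(b)|^{1/2}$ has diameter at most $D$ and $\mathsf N(x)\le1+V^2/x^2$. Hence
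\begin{equation}\label{chain}
\|\osc(U;J)\|_{\psi_2}\le CD\sqrt{\log(\e V/D)}.
\end{equation}
If $D=0$, the oscillation is zero.

\medskip
\noindent{\bf Symmetrization:} Put $b_j=1\wedge V_j$ and $d_j=\log(\e+V_j)$ for $j=0,1$, and let $g_i=g(\cdot;X_i,Y_i)$. For independent uniform signs $r_i$, define
\[
U_k(x)=\sum_{i\in\Sc_k}r_ig_i(x),\qquad G_k(a)=\sup_{x\in W_a}U_k(x).
\]
Symmetrization gives
\begin{equation}\label{sym}
\E\Phi\le\frac4n\,\E\sup_{a\in[\alpha_-,\alpha_+]}\sum_kG_k(a).
\end{equation}
Condition on $\Sc$, and write $\E_r$ for the expectation over the signs. The functions $q_i(x)=\qv(g_i;I\cap(-\infty,x])^2$ are nondecreasing, with values in $[0,V_0^2]$. Appending the points $x<y$ to a partition shows that $|g_i(y)-g_i(x)|^2\le q_i(y)-q_i(x)$. So, with $Q_k=\sum_{i\in\Sc_k}q_i$,
\begin{equation}\label{incr}
\|U_k(x)-U_k(y)\|_{\psi_2}^2\le C|Q_k(x)-Q_k(y)|.
\end{equation}

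\noindent{\bf The class-wise temperatures:} Carry out the same construction on $W_a$ in place of $I$. It gives \eqref{incr} on $W_a$ for a function with values in $[0,n_kV_1^2]$. On $W_a$ we also have $|g_i(x)-g_i(y)|\le b_1$. Since $\E_rU_k(a)=0$, \eqref{chain} with $D=b_1\sqrt{n_k}$ and the trivial bound $b_1n_k$ give
\begin{equation}\label{classes}
\E_rG_k(a)\le\E_r\osc(U_k;W_a)\le Cb_1\big(n_k\wedge\sqrt{n_kd_1}\big).
\end{equation}

\noindent{\bf The shared temperature:} Let $\bar G(a)=\sum_k(G_k(a)-\E_rG_k(a))$, and fix $a<b$. A point of $W_a\setminus W_b$ lies in $[a-\Gamma,b-\Gamma]$, whose right endpoint belongs to $W_b$. A point of $W_b\setminus W_a$ lies in $[a+\Gamma,b+\Gamma]$, whose left endpoint belongs to $W_a$. Therefore
\[
|G_k(a)-G_k(b)|\le\osc(U_k;[a-\Gamma,b-\Gamma])+\osc(U_k;[a+\Gamma,b+\Gamma]).
\]
By \eqref{incr} and \eqref{chain} with $D=V$, we have $\|\osc(U_k;[x,y])\|_{\psi_2}^2\le C(Q_k(y)-Q_k(x))$. Different classes use independent signs, so
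\[
\|\bar G(a)-\bar G(b)\|_{\psi_2}^2\le C(\tau(b)-\tau(a)),\qquad\tau(a)=\frac12\sum_k\big(Q_k(a-\Gamma)+Q_k(a+\Gamma)\big)\in[0,nV_0^2].
\]
Moreover, flipping one sign changes $\sum_kG_k(a)-\sum_ir_ig_i(\alpha_-)$ by at most $2b_0$. It thus changes $\bar G(a)-\bar G(b)$ by at most $4b_0$, and McDiarmid's inequality gives $\|\bar G(a)-\bar G(b)\|_{\psi_2}^2\le Cnb_0^2$. As $\bar G$ is centered, \eqref{chain} yields
\begin{equation}\label{shared}
\E_r\sup_a\bar G(a)\le Cb_0\sqrt{nd_0}.
\end{equation}

\noindent{\bf Combining the bounds:} The right side of \eqref{classes} is concave in $n_k$. So \eqref{sym}, \eqref{classes} and \eqref{shared} give
\[
\E\Phi\le Cb_0\sqrt{d_0/n}+Cb_1\sum_k\big(\pi_k\wedge\sqrt{\pi_kd_1/n}\big).
\]
Replacing one sample changes $\Phi$ by at most $2b_0/n$. Hence $\Phi\le\E\Phi+b_0\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$. Together with $\Phi\le2b_0$, this is the claim.

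For $[0,\infty)^K$, take $\alpha_-=\alpha_+=\Gamma=j$, so that $\Ac=[0,2j]^K$. The bound does not depend on $j$, and the events on which it holds decrease with $j$. Their intersection has probability at least $1-\delta$. \qed

\subsection{Proof of Theorem \ref{thm main}(i)}

Take $g(a;X,Y)=\ell(Y,p_Z(a))$. Lemma \ref{lem local}, with $t=\Delta+\Gamma$ and with $t=\Gamma$, shows that Theorem \ref{thm var} applies with $V_0=Cu(\Delta+\Gamma)$ and $V_1=Cu(\Gamma)$. Multiplying $V$ by a constant changes $\rho$ by at most a constant factor. Finally, $\Ec(\bal^\star)\le\Phi$. \qed

\subsection{Proof of Theorem \ref{thm main}(ii)}\label{sec lower}

We need two lemmas. The first is a form of the Assouad and Fano arguments. Consider $N$ blocks with masses $\mu_j>0$, where $\sum_j\mu_j\le1$, biases $\gamma_j\in(0,1/2]$, and an unknown $\sigma\in\{\pm1\}^N$. An observation falls in block $j$ with probability $\mu_j$, and then receives a sign $\zeta$ of mean $\gamma_j\sigma_j$. With the remaining probability it falls in no block. The pair $(X,Y)$ is generated from this outcome in a way that does not depend on $\sigma$. Let $\hat\sigma$ be any estimator based on $n$ observations.

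\begin{lemma}\label{lem test}
(a) Suppose $n\mu_j\gamma_j^2\le1/64$ for all $j$. If $\sigma$ is uniform, then $\Pro(\hat\sigma_j\ne\sigma_j)\ge3/8$ for each $j$. Moreover, for some fixed $\sigma$, with probability at least $2/7$,
\[
\sum_j\mu_j\gamma_j\one\{\hat\sigma_j\ne\sigma_j\}\ge\frac18\sum_j\mu_j\gamma_j.
\]
(b) Suppose $\delta\le1/4$ and $n\mu_j\gamma_j^2\le\log(N/\delta)/64$ for all $j$. Then $\Pro(\hat\sigma\ne\sigma)>\delta$ for some $\sigma$.
\end{lemma}

\begin{proof}
Two sample laws that differ only in $\sigma_j$ have KL divergence at most
$n\mu_j\gamma_j\log\frac{1+\gamma_j}{1-\gamma_j}\le4n\mu_j\gamma_j^2$.

In (a), Pinsker's inequality bounds their total variation distance by $1/4$, which gives the first claim. A variable in $[0,1]$ with mean at least $3/8$ is at least $1/8$ with probability at least $2/7$. Applying this to the weighted fraction of errors gives the second claim.

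Suppose that (b) fails. Let $\sigma^j$ be the all-ones vector with its $j$th sign flipped. Under the all-ones vector, one of the disjoint events $\{\hat\sigma=\sigma^j\}$ has probability at most $\delta/N$. Under $\sigma^j$, this event has probability at least $1-\delta$. By data processing, the divergence is at least $(1-\delta)\log(N/\delta)-\log2\ge\frac14\log(N/\delta)$. It is also at most $\frac1{16}\log(N/\delta)$, a contradiction.
\end{proof}

Unless stated otherwise, we use (a) with $\gamma_j=\frac18(1\wedge(n\mu_j)^{-1/2})$ and (b) with $\gamma_j=\frac18(1\wedge\sqrt{\log(N/\delta)/(n\mu_j)})$.

The second lemma shows that a single temperature can encode about $\log(\e+u)$ signs.

\begin{lemma}\label{lem shatter}
Let $0<t\le A-\alpha_-$ and $u=u(t)$. Put $d=\max(1,\lfloor\log_8u\rfloor)$ and $h=(1\wedge u)/6400$. There are an interval $W\subseteq[\alpha_-,A]$ of length at most $t$, an admissible loss $\ell$, and, for $1\le i\le d$, scales $s_i\in(0,L_f]$, labels $y_i^\pm$ and functions $H_i:\R^K\to[-1,1]$ such that
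\begin{enumerate}
\item[(a)] $\ell(y_i^\zeta,p)=\frac12-\zeta hH_i(p)$ for all $i$, $p$ and $\zeta=\pm1$;
\item[(b)] for each $\sigma\in\{\pm1\}^d$, some $a\in W$ has $H_i(p_{s_ie_k}(a))=\sigma_i$ for all $i$ and $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf The interval:} Let $w=1\wedge ts$, so that $u=L_cmw$. Set
\[
v_0=(\log K)\wedge(As-w),\qquad W=[v_0/s,(v_0+w)/s].
\]
We have $\alpha_-s\le\log K$ and $\alpha_-s\le(A-t)s\le As-w$. Hence $W\subseteq[\alpha_-,A]$, and its length is $w/s\le t$. We also have $\e^{v_0}/K\ge m/\e$. Indeed, if $s=L_f$, then $v_0\ge((\log K)\wedge AL_f)-1$. If $s<L_f$, then $v_0\ge\alpha_-s=\log K$.

For $v\ge0$, the largest coordinate of $\operatorname{softmax}(ve_k)$ is
\begin{equation}\label{phi}
\phi(v)=\frac{\e^v}{\e^v+K-1}.
\end{equation}
On $[0,1+\log K]$ it satisfies $\phi'(v)=(K-1)\e^v/(\e^v+K-1)^2\ge\e^v/(32K)$. Let $J=[v_0,v_0+w]$ if $K\ge2d$, and let $J=[0,1+\log K]$ if $K<2d$. In both cases $\phi'\ge m/(100d)$ on $J$. Define $\psi(p)$ by projecting $\max_jp_j$ onto $\phi(J)$ and applying $\phi^{-1}$. Then $\psi$ is $(100d/m)$-Lipschitz, and $\psi(\operatorname{softmax}(ve_k))=v$ for $v\in J$.

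\medskip
\noindent{\bf The loss:} Let $T$ be the $1$-periodic function that equals $1$ on $[0,\frac14]$, equals $-1$ on $[\frac12,\frac34]$, and is linear in between. It is $8$-Lipschitz. Put $\lambda=4^d/w$.
\begin{itemize}
\item If $K\ge2d$, take $s_i=s$, $(y_i^+,y_i^-)=(2i-1,2i)$ and $H_i=T(4^{-i}\lambda\psi)$.
\item If $K<2d$, take $s_i=4^{-i}s$, $(y_i^+,y_i^-)=(1,2)$ and $H_i=T(\lambda\psi)$.
\end{itemize}
In either case (a) defines $\ell$ consistently on these labels. Set $\ell=1/2$ on all other labels. The loss lies in $[0,1]$. Since $d4^d\le8^d\le\max(8,u)$, its Lipschitz constant is at most
\[
h\cdot8\lambda\cdot\frac{100d}{m}=\frac{800\,h\,d4^d}{u}L_c\le\frac{(1\wedge u)\max(8,u)}{8u}L_c\le L_c.
\]

\noindent{\bf The signs:} For $a\in W$ we have $as_i\in J$ in both cases. So $H_i(p_{s_ie_k}(a))=T(4^{-i}x)$, where $x=\lambda sa$. As $a$ ranges over $W$, $x$ ranges over a closed interval of length $4^d$. This interval contains an integer with any prescribed last $d$ digits in base $4$. Choose the digit of $4^{i-1}$ to be $0$ if $\sigma_i=1$ and $2$ if $\sigma_i=-1$. The fractional part of $4^{-i}x$ then lies in $[0,\frac14)$ or $[\frac12,\frac34)$ respectively, which proves (b).
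\end{proof}

Note that $d\ge c\log(\e+u)$. To prove the theorem, give the atom $(k,i)$ mass $\pi_k/d$, discard atoms of mass zero, and partition the rest into blocks. An observation at $(k,i)$ with sign $\zeta$ has $Z=s_ie_k$ and $Y=y_i^\zeta$. This distribution is admissible and has frequencies $\pi$.

For a predictor $F$, let $\theta_j\in[-1,1]$ be the mass-weighted average of $H_i(F(s_ie_k))$ over block $j$. The risk of $F$ is $\frac12-h\sum_j\mu_j\gamma_j\sigma_j\theta_j$. Put $\hat\sigma_j=\operatorname{sign}\theta_j$, with $\operatorname{sign}0=1$. If some element of $\Ac$ attains $\theta=\sigma$, then
\begin{equation}\label{red}
\Ec(F)=h\sum_j\mu_j\gamma_j(1-\sigma_j\theta_j)\ge h\sum_j\mu_j\gamma_j\one\{\hat\sigma_j\ne\sigma_j\}.
\end{equation}
We use three partitions. A choice with $t=0$ is skipped, since the corresponding part of $\Rc^\star$ vanishes.

\begin{enumerate}
\item Take $t=\Gamma$, and make each atom a block. We have $W\subseteq W_a$ for $a=(\min W)\wedge\alpha_+$, so $W^K\subseteq\Ac$ and every $\sigma$ is attained. By Lemma \ref{lem test}(a), for some $\sigma$ and with probability at least $2/7$,
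\[
\Ec(\hat F)\ge\frac h{64}\sum_k\big(\pi_k\wedge\sqrt{\pi_kd/n}\big).
\]
\item Take $t=\Delta+\Gamma$, and form one block for each $i$. Constant vectors with value in $[\alpha_-,A]$ belong to $\Ac$, so every $\sigma$ is attained. Lemma \ref{lem test}(a) gives $\Ec(\hat F)\ge\frac h{64}(1\wedge\sqrt{d/n})$ with probability at least $2/7$.
\item Take $t=\Delta+\Gamma$ and a single block. Lemma \ref{lem test}(b) gives $\Ec(\hat F)\ge\frac h8(1\wedge\sqrt{\log(1/\delta)/n})$ with probability greater than $\delta$.
\end{enumerate}
The three bounds sum to at least $c\Rc^\star$, and $2/7>\delta$. Use the construction with the largest bound. This choice, and hence the loss, does not depend on the rule. \qed

\subsection{Proof of Corollary \ref{cor free}}

By Lemma \ref{lem conf}, Theorem \ref{thm var} applies with $V_0=V_1=L_c$. The displayed bound follows from $(1\wedge V)^2\log(\e+V)\le C\log(1+V^2)$. For the lower bound, apply Theorem \ref{thm main}(ii) with $\alpha_-=\alpha_+=\Gamma=1$ and $L_f=K$. Then $\Ac=[0,2]^K$ and $u(1)\ge L_c\log2$. Enlarging $\Ac$ to $[0,\infty)^K$ can only increase the excess risk of a given predictor. \qed

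\subsection{Proof of Corollary \ref{cor worst}}

If $np_{\min}<8\log(2K/\delta)$, the upper bound follows from $\Ec_k\le1\wedge Cu(\Delta)$, a consequence of Lemma \ref{lem local}. Otherwise, Chernoff's bound gives $n_k\ge np_{\min}/2$ for all $k$, with probability at least $1-\delta/2$. Condition on the predicted labels. Apply Theorem \ref{thm main}(i) to each $\Dc_k$, with $\Gamma=0$ and failure probability $\delta/(2K)$, and take a union bound.

For the lower bound we may assume $\Delta>0$. Use the construction of Section \ref{sec lower} with $\Gamma=0$, $t=\Delta$ and $\pi_k=p_{\min}$ for $k<K$. Atoms outside the blocks receive fair signs. For $k<K$, inequality \eqref{red} holds for $p_{\min}\Ec_k$, with the sum restricted to the blocks inside class $k$.

First take the $d$ atoms of class $1$ as the blocks. Lemma \ref{lem test}(a) gives $\Ec_1\ge\frac h{64}(1\wedge\sqrt{d/(np_{\min})})$ with probability at least $2/7$. Next take the first $K-1$ classes as the blocks. Lemma \ref{lem test}(b) gives, with probability greater than $\delta$,
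\[
\max_k\Ec_k\ge\frac h8\bigg(1\wedge\sqrt{\frac{\log((K-1)/\delta)}{np_{\min}}}\bigg).
\]
Since $\log((K-1)/\delta)\ge\frac12\log(K/\delta)$, the larger of the two bounds is at least $c\Rc_{\max}$. \qed

\subsection{Proof of Proposition \ref{prop brier}}

Use one block of mass $\pi_k$ for each class with $\pi_k>0$, and the biases $\gamma_k$ chosen for Lemma \ref{lem test}(a). Let $x(v)=(\e^v-1)/(\e^v+K-1)$, which increases from $0$ to $1$ on $[0,\infty)$. Then $\operatorname{softmax}(ve_k)=(1-x(v))\one/K+x(v)e_k$. Choose $a_k$ large, and then $t_k\in(0,1]$ small, so that $x(a_k)^2$ and $(1-x(t_ka_k))^2$ are both at least $1/(1+\gamma_k)$.

In block $k$, let $Z=t_ke_k$ and $Y=k$ if $\zeta=1$. If $\zeta=-1$, let $Z=e_k$ and let $Y$ be uniform. Up to an additive constant, the risk of $a$ on $\Dc_k$ is $\frac14(1-1/K)G(a)$, where
\[
G(a)=(1+\gamma_k\sigma_k)(1-x(t_ka))^2+(1-\gamma_k\sigma_k)x(a)^2.
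\]
Taking $a=0$ or $a\to\infty$ shows that $\inf G\le1-\gamma_k$. Set $\hat\sigma_k=1$ exactly when $\hat\alpha_k\ge a_k$. If $\hat\sigma_k\ne\sigma_k$, the term of $G(\hat\alpha_k)$ with coefficient $1+\gamma_k$ is at least $1$. Hence $\Ec(\hat{\bal})\ge\frac18\sum_k\pi_k\gamma_k\one\{\hat\sigma_k\ne\sigma_k\}$, and Lemma \ref{lem test}(a) completes the proof. \qed

\subsection{Proof of Corollary \ref{cor ece}}

Write $P(a)=p_Z(a)_{\hat Y}$. For $\omega\in\{\pm1\}^M$, define
\[
g^\omega(a;X,Y)=\frac12+\frac12\big(\one\{Y=\hat Y\}-P(a)\big)\sum_j\omega_j\one\{P(a)\in B_j\}\in[0,1],
\]
and let $\Lc^\omega$ be the associated risk. Then $\ECE=\max_\omega(2\Lc^\omega-1)$, on both $\Dc$ and $\Sc$. By Lemma \ref{lem conf}, $P$ is nondecreasing on $[0,\infty)$, so it changes bins at most $M-1$ times. Thus $g^\omega$ has total variation, and hence quadratic variation, at most $M$.

For each $\omega$, apply Theorem \ref{thm var} with $V_0=V_1=M$, and apply Hoeffding's inequality at one fixed $\bal'$. Give each event failure probability $\delta/2^{M+1}$. A union bound proves the first inequality.

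The second is trivial if $np_{\min}<8\log(2K/\delta)$, because the ECE lies in $[0,1]$. Otherwise, argue as for Corollary \ref{cor worst}, applying the first inequality to each $\Dc_k$, for which $K_\pi=1$. \qed

\subsection{Proof of Theorem \ref{thm nll}}

\noindent{\bf Upper bound:} The problem separates over the classes, and $\Ec=\sum_k\pi_k\Ec_k$. Fix a class with $\pi_k>0$. Let $L$ be its risk, which is convex, and let $a_*$ minimize $L$ on $[0,\alpha_+]$. The per-sample loss is
\[
g(a)=-\log P(a)+a\xi,\qquad P(a)=p_Z(a)_{\hat Y}\ge1/K,\qquad\xi=Z_{\hat Y}-Z_Y\ge0.
\]
Since $|g'|\le2L_f$, we have $|g(a)-g(a_*)|\le2R$.

Suppose $L(a)-L(a_*)=x>0$, and put $D=\log(P(a_*)/P(a))$. The KL divergence dominates the squared Hellinger distance, so
\[
g(a)-g(a_*)-g'(a_*)(a-a_*)=\KL\big(p_Z(a_*)\|p_Z(a)\big)\ge\Big(\sqrt{P(a)}-\sqrt{P(a_*)}\Big)^2\ge\frac{(\e^{|D|/2}-1)^2}{K}.
\]
The left side has mean at most $x$, because $L'(a_*)(a-a_*)\ge0$. Jensen's inequality then gives $\E|D|\le2\log(1+\sqrt{Kx})$. Also $|a-a_*|\,\E\xi=|x-\E D|\le x+\E|D|$. Therefore
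\[
\E(g(a)-g(a_*))^2\le2R\,\E|g(a)-g(a_*)|\le2R\big(x+4\log(1+\sqrt{Kx})\big).
\]

There are at most two points with excess risk exactly $x$. If $\Ec_k>x$, one of them lies between $a_*$ and $\alpha_k^\star$. By convexity, its empirical loss is at most that of $a_*$. Bernstein's inequality at these points gives
\[
\Pro(\Ec_k>x\mid n_k)\le2\exp\bigg(-\frac{cn_kx}{R\,(1+\log(1+\sqrt{Kx})/x)}\bigg).
\]
Let $\Lambda=R\log(1+\sqrt{K\eps})/\eps$, and note that $\Lambda\ge R\log2$. The denominator above decreases in $x$, so it is at most $4\Lambda$ for $x\ge\eps/2$. Integrating the tail yields
\[
\E[\Ec_k\mid n_k]\le\frac\eps2+\frac{C\Lambda}{n_k+1}.
\]
This holds for $n_k=0$ as well, since $\Ec_k\le2R$. As $\pi_k\E[1/(n_k+1)]\le1/n$, we obtain $\E\,\Ec(\bal^\star)\le\eps/2+CK\Lambda/n$, which proves (i).

\medskip
\noindent{\bf Lower bound:} As in \cite{hkl}, we balance frequent small logits against rare large logits with a wrong label. Rescale so that $\alpha_+=1$ and $L_f=R$. Set
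\[
\eta=32\eps,\qquad\theta=\log(1+\sqrt{K\eta}),\qquad\beta=\theta\Big(1-\frac1K\Big),\qquad q=\frac{2\beta}{R+2\beta},\qquad\gamma=\frac{2\eta}{\beta}.
\]
Since $\beta\ge\frac12\log(1+\sqrt\eta)\ge\sqrt\eta/3$, we have $\gamma\le6\sqrt\eta\le1/2$. The assumption on $R$ gives $2\theta\le R$, so $q\le1/2$.

Draw $k$ uniformly. With probability $1-q$, let $Z=\theta e_k$ and $Y=k$. Otherwise the observation falls in block $k$, which has mass $q/K$ and bias $\gamma$. In that case let $Z=Re_k$, with $Y=k$ if $\zeta=1$ and $Y$ equal to a fixed other label if $\zeta=-1$. With $\phi$ from \eqref{phi}, the risk on $\Dc_k$ is
\[
L(a)=-(1-q)\log\phi(\theta a)-q\log\phi(Ra)+qRa\,\frac{1-\gamma\sigma_k}{2}.
\]
Using $(\log\phi)'=1-\phi$ and $qR=2\beta(1-q)$, we find
\[
\frac{L'(a)}{1-q}=\theta\Big(\phi(\theta a)-\frac1K\Big)-2\beta\big(1-\phi(Ra)\big)-2\eta\sigma_k.
\]
For $a\in[\frac12,1]$,
\[
0\le\theta\Big(\phi(\theta a)-\frac1K\Big)\le\frac{(\e^\theta-1)^2}{K}=\eta,\qquad0\le2\beta\big(1-\phi(Ra)\big)\le2K^{3/2}\e^{-R/2}\le\eta.
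\]
Hence $-\sigma_kL'\ge\eta/2$ on $[\frac12,1]$. When $\sigma_k=1$, convexity makes $L$ decreasing on all of $[0,1]$. Set $\hat\sigma_k=1$ exactly when $\hat\alpha_k>3/4$. A wrong sign then costs at least $\eta/8$ on $\Dc_k$.

Finally, $n(q/K)\gamma^2\le8n\eta^2/(KR\beta)$ and $\beta\ge\frac12\log(1+\sqrt{K\eps})$. So the condition of Lemma \ref{lem test}(a) holds when $n\le cn(\eps)$. Averaged over $\sigma$, the expected excess risk is at least $\frac38\cdot\frac\eta8=\frac32\eps$, which proves (ii). \qed

\end{document}
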